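# Attaining the covariate Cramér–Rao bound without symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariate Fisher information matrix $\mathbf G_f$ limits the precision of every translation-equivariant estimator. It is classical that the bound $\mathbf G_f^{-1}$ can be attained without knowledge of $f$ when $f$ is symmetric. This paper removes the symmetry. We prove that every weakly continuous location functional has an arbitrarily small random perturbation, drawn once and for all, whose plug-in estimator attains the bound at *every* probability law on $\mathbb R^n$.

Without randomization, the bound can be attained at almost every law under any given prior, or within a factor $1+\varepsilon$ at every density of finite information. It cannot be attained exactly and everywhere, whatever is being estimated. The obstruction is the *curvature* of the orthogonal decomposition of the tangent space, and it is already present in the gamma family. For a curved family near the normal law, the cost that survives randomization has exact order $N^{-1/3}$ in the sample size $N$.

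## 1 Introduction

### 1.1 The Symmetry Barrier in Adaptive Estimation

Let $f$ be a probability density function (pdf) on $\mathbb R^n$ with score $s_f=\nabla\log f$. Cheng and Tong (2025) decompose the non-parametric tangent space as
$$T_fM=S\oplus S^\perp,$$
where $S$ is spanned by the components of $s_f$. They call $\mathbf G_f=E[s_fs_f^T]$ the *Covariate Fisher Information Matrix*. They identify $\mathbf G_f^{-1}$ with the semi-parametric efficiency bound under a *Geometric Alignment Postulate*, which equates the efficient score of the parameter of interest with $s_f$. They suggest, without proof, that the postulate usually holds.

For a location parameter, and up to a sign, the postulate says that an unknown shape costs nothing. This is adaptivity in the sense of Stein (1956), and its classical source is symmetry. In the full non-parametric model, familiar parameters satisfy the postulate only at exceptional shapes. The mean, for example, does so only at normal laws. Is there another notion of location, defined for all distributions, that can be estimated with covariance $\mathbf G_f^{-1}$?

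One may ask that the bound be attained *exactly*, at *every* $f$, and for a *non-random* parameter. We prove that any two of these demands can be met, but not all three.

(i) A randomly chosen continuous functional attains the bound at every law (Theorem 1).

(ii) For any prior, a non-random continuous functional attains it, and satisfies the postulate, at almost every law (Theorem 2).

(iii) A non-random functional can be estimated within a factor $1+\varepsilon$ of the bound at every pdf of finite information (Theorem 3).

(iv) No equivariant estimator attains the bound at every such pdf about a non-random target, even one that moves with the sample size (Theorem 4).

In (i)–(iii) the new functional is uniformly close to any continuous location functional chosen in advance. The gain concerns the new functional. The efficiency bound for the original one is of course unchanged.

### 1.2 Symmetric Location Models and Related Ideas

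Stone (1975) attained the bound at every symmetric law on the line. Beran (1978) gave a robust minimum Hellinger distance estimator that is efficient at every symmetric pdf of finite information, and Bickel (1982) developed the general theory. The finite-sample results of Gupta, Lee and Price (2023) and Wang and Gao (2026) also concern symmetric laws.

For the mean of an unrestricted law, Dang et al. (2023) show that variance-based error bounds are essentially optimal. Bickel and Lehmann (1975) proposed choosing among location functionals according to how well they can be estimated. Our results determine how far this proposal can go. Fitting the score on a preliminary sample does not settle the matter, because the target then depends on the data and changes with $N$. In Theorems 1–3 the target is fixed before sampling.

Several ingredients have earlier sources.

- Newey (1988) achieves adaptation through a growing list of moments.
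- Randomly shifted rounding goes back to dithering (Schuchman, 1964). Impagliazzo et al. (2022) use it with a shared seed.
- Theorem 2 is a statistical relative of the Lusin-type theorems for gradients of Alberti (1991) and Moonens and Pfeffer (2008).
- Theorem 3 uses the selection among closed hypotheses of Dembo and Peres (1994).
- Theorem 4 combines Baire category, as in Le Cam and Schwartz (1960), with an integrability condition of the kind met in parameter orthogonality (Cox and Reid, 1987).

### 1.3 Location Functionals and the Covariate Bound

Let $\mathcal P$ be the set of probability laws on $\mathbb R^n$, with the weak topology. Let $M\subset\mathcal P$ consist of the pdfs with $\sqrt f\in H^1(\mathbb R^n)$, that is, with finite G-entropy $\operatorname{Tr}\mathbf G_f$.

For $X\sim P$, write $Pg=Eg(X)$, and let $P^a$ and $P^-$ be the laws of $X+a$ and $-X$. The empirical law of $N$ independent observations is $P_N$. We use $|\cdot|$ for Euclidean, $\ell^2$ and Hilbert–Schmidt norms, and $\|\cdot\|$ for the norm of $L^2(P)$. Tangent vectors are identified with their scores, which form the mean-zero subspace $L^2_0(P)$.

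**Definition 1 (Location Functional).** A map $T:\mathcal P\to\mathbb R^n$ is *equivariant* if $T(P^a)=T(P)+a$. It is a *location functional* if also $T(P^-)=-T(P)$. An estimator is equivariant if adding $a$ to every observation adds $a$ to its value.

A coordinatewise trimmed mean is a continuous location functional. Every location functional assigns to a symmetric law its centre.

**Definition 2 (Covariate Subspace of an Arbitrary Law).** Call $v\in\mathbb R^n$ *regular* for $P$ if some $s_v\in L^2(P)$ satisfies
$$P(gs_v)=-P(v\cdot\nabla g)\qquad\text{for all }g\in C_c^\infty. \tag{1}$$
Let $S_P$ be the space of these $s_v$. Let $\psi_P$ be the unique vector with components in $S_P$ such that $P(\psi_Ps_v)=-v$ for all regular $v$. Put $\Sigma_P=P(\psi_P\psi_P^T)$.

A cut-off argument extends (1) to bounded smooth $g$ with bounded gradient. Taking $g=1$ gives $S_P\subset L_0^2(P)$. Taking $g=\arctan(v\cdot x)$ shows that the linear map $v\mapsto s_v$ is injective, so $\psi_P$ is well defined. For $f\in M$,
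$$S_f=S,\qquad \psi_f=-\mathbf G_f^{-1}s_f,\qquad \Sigma_f=\mathbf G_f^{-1}.$$
If the information is infinite in every direction, then $\psi_P=0$.

We use the convolution theorem in the following form (van der Vaart, 1998, Theorem 8.8 and Lemma 8.14). Let $f\in M$, let $T_N$ be equivariant and possibly randomized, and let $c_N$ be constants. Any limit law of $\sqrt N(T_N-c_N)$ under $f$ is a convolution of $\mathcal N(0,\mathbf G_f^{-1})$ with another law. The limit equals $\mathcal N(0,\mathbf G_f^{-1})$ if and only if
$$T_N-c_N=P_N\psi_f+o_p(N^{-1/2}). \tag{2}$$
The cited results apply because equivariance makes $T_N-c_N$ regular in the family of translates of $f$. Thus the lower bound needs no postulate, and only its attainment is at issue.

## 2 Regression on the Residual Subspace

Put $\rho(x)=(1+|x|^2)^{1/2}$. The function $a\mapsto P[\rho(\cdot-a)-\rho]$ is finite, strictly convex and tends to infinity. Its minimizer $m(P)$ is a location functional. Let $\bar P$ be the law of $X-m(P)$, and put $H_P=\bar P\nabla^2\rho\succ0$.

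Choose $u_1,u_2,\ldots\in C_c^\infty$ whose span is dense in $C_c^\infty$ for the norm $\sup|g|+\sup|\nabla g|$. Scale them so that $|u_j|,|\nabla u_j|,|\nabla^2u_j|\le2^{-j}$. Write $u=(u_j):\mathbb R^n\to\ell^2$, with Jacobian $Du$.

**Definition 3 (Shape Coordinates).** The shape coordinates of $P$ are $z(P)=\bar Pu$. We also put
$$\varphi_P=H_P^{-1}\nabla\rho(\cdot-m(P)),\qquad \zeta_P=u(\cdot-m(P))-z(P)-(\bar PDu)\varphi_P.$$
Let $B_d(P)$ be the $n\times d$ matrix minimizing
$$\|\varphi_P-B\zeta_P\|^2+|B|^2/d. \tag{3}$$
Finite matrices are padded with zero columns when they act on $\ell^2$.

Both $z$ and $B_d$ are translation invariant. Put $w=(\nabla\rho,u)$ and $\Phi=(w,w\otimes w,Dw)$. Then $\Phi$ is a bounded Lipschitz map into a Hilbert space. Define
$$r_P(Q)=|(Q-P)\Phi(\cdot-m(P))|.$$
In Sections 2 and 3 and their proofs, constants $C$ depend only on $n$ and an upper bound for $|H_P^{-1}|$.

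**Lemma 1 (Local Expansion).** We have $\sup|\varphi_P|+\sup|\zeta_P|\le C$ and $|B_d(P)|\le C\sqrt d$. If $r=r_P(Q)\le1/C$, then
$$|m(Q)-m(P)-Q\varphi_P|+|z(Q)-z(P)-Q\zeta_P|\le Cr^2,$$
$$|B_d(Q)-B_d(P)|\le Cd^2r.$$
Moreover, $m$, $z$, $H_P$, $B_d$ and the covariance operator of $(\varphi_P,\zeta_P)$ under $P$ are continuous on $\mathcal P$.

**Lemma 2 (Completeness of the Shape Coordinates).** The components of $\zeta_P$ span a dense subspace of $S_P^\perp\subset L_0^2(P)$. The projection of $\varphi_P$ on $S_P$ is $\psi_P$. Consequently the minimum of (3) is $\operatorname{Tr}\Sigma_P+\delta_d(P)^2$, where
$$\|\varphi_P-B_d(P)\zeta_P-\psi_P\|\le\delta_d(P)\downarrow0.$$

In words, all the inefficiency of $m(P_N)$ can be predicted from the sampling error $z(P_N)-z(P)$. We would like to subtract this prediction, but $z(P)$ is unknown.

## 3 Adaptation Without Symmetry

### 3.1 The Dithered Functional

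The subtraction will be carried out by a function that is uniformly small and yet has slope one almost everywhere.

Let $c$ be the Cantor function on $[0,1]$, and let $\sigma$ be the 1-periodic extension of $y-c(y)$. Then $\sigma$ is continuous, is bounded by 1, and has mean zero. Let $W$ be the union of the integer translates of the Cantor set. On every interval avoiding $W$, the slope of $\sigma$ is 1.

For a vector or matrix $y$, define entrywise
$$\sigma_{\ell,U}(y)=\ell\,\sigma(y/\ell+U).$$
The *margin* of this expression is the least distance from an entry of $y/\ell+U$ to $W$. If the margin is $\gamma$, then
$$\sigma_{\ell,U}(y')-\sigma_{\ell,U}(y)=y'-y\qquad\text{whenever }|y'-y|<\ell\gamma. \tag{4}$$

Throughout this section, fix a continuous location functional $T_0$ and a number $0<\varepsilon<1$.

**Definition 4 (Dithered Functional).** Take integers $0=d_0<d_1<\cdots$, and put $\ell_k=\varepsilon4^{-d_k}/(2\sqrt n)$. A *seed* $\omega=(U_k,U_k')_{k\ge0}$ consists of independent uniform variables on $[0,1]$, independent of the data. Define the functions of $P$
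$$A_0=0,\qquad A_k=B_{d_k}-\sigma_{2^{-d_k},U_k'}(B_{d_k}),$$
$$D_0=T_0-m,\qquad D_k=(A_k-A_{k-1})z\qquad(k\ge1).$$
Finally, put
$$T^*=T_0-\sum_{k\ge0}\sigma_{\ell_k,U_k}(D_k),\qquad T_\omega(P)=\tfrac12\{T^*(P)-T^*(P^-)\}.$$

At a given $P$, let $\gamma_k$ be the margin of $\sigma_{\ell_k,U_k}(D_k)$, and let $\gamma_k'$ be the margin in the definition of $A_k$. Put
$$\Gamma=\min\Big\{\gamma_0,\ \inf_{k\ge1}d_k^7\min(\gamma_k,\gamma_k')\Big\},$$
$$g_k=\varphi_P-A_k(P)\zeta_P,\qquad \Delta_k=g_{k-1}-g_k.$$

**Lemma 3 (Linearity at a Given Scale).** Fix $0<\tau<1$. Let $h>0$ be sufficiently small in terms of $n,\varepsilon,\tau$ and the bound for $|H_P^{-1}|$. Let $K$ be the largest $k$ with $\ell_k\ge\tau h$. Suppose that

1. $\Gamma\ge h^{1/8}$ and $r_P(Q)\le h^{3/4}$;
2. $|D_0(Q)-D_0(P)|<\ell_0\Gamma$;
3. $|Q\Delta_k|\le\ell_k\gamma_k/2$ for $1\le k\le K$.

Then $|T^*(Q)-T^*(P)-Qg_K|\le C\tau h$.

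At resolution $h$, the coarse terms of the series act linearly and perform the regression of Section 2. The fine terms are too small to be seen.

### 3.2 Attainment at Every Law

**Theorem 1 (Adaptation Without Symmetry).** Each $T_\omega$ is a continuous location functional with $|T_\omega-T_0|\le\varepsilon$, and $E_\omega T_\omega=T_0$. For every $P\in\mathcal P$,
$$T_\omega(P_N)-T_\omega(P)=P_N\psi_P+o_p(N^{-1/2}), \tag{5}$$
where probability refers jointly to the seed and the sample. In particular, for every $f\in M$,
$$\sqrt N\{T_\omega(P_N)-T_\omega(f)\}\xrightarrow{d}\mathcal N(0,\mathbf G_f^{-1}).$$
The remainder in (5) is uniform over every compact $\mathcal K\subset\mathcal P$ on which $P\mapsto\operatorname{Tr}\Sigma_P$ is continuous.

There are no moment or smoothness assumptions, and the same functional serves for all sample sizes. At a symmetric law the target is the centre of symmetry, whatever the seed. The next example shows that the uniform guarantee cannot be matched without a seed, even up to a constant factor.

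**Example 1 (Two Normal Components).** Let $n=1$, let $f_0$ be the standard normal pdf, and let $L$ be a positive integer multiple of $2\pi$. Put
$$f_t=\cos^2t\,f_0+\sin^2t\,f_0(\cdot-L),\qquad 0\le t\le\pi/2.$$
The information is continuous in $t$. By (1) and the Cauchy–Schwarz inequality, it is at least $(E\cos X)^2/E\sin^2X\ge e^{-1}$. Theorem 1 and Chebyshev's inequality show that, for large $N$, the interval $T_\omega(P_N)\pm6/\sqrt N$ covers its target with probability at least $0.9$ for all $t$.

Now suppose that, under each $f_t$, an equivariant estimator lies with probability at least $0.9$ in a non-random interval $I_t$ of half-width $\kappa/\sqrt N$. Since $\int\sqrt{f_tf_{t'}}\ge\cos(t-t')$, the two sample laws are within $\sqrt N|t-t'|$ in total variation.

Divide $[0,\pi/2]$ into $\lceil2\sqrt N\rceil$ equal steps. Consecutive intervals $I_t$ must meet, because $\pi/4<0.8$. By equivariance, $I_{\pi/2}$ meets $I_0+L$. Hence $L\le2\kappa(\lceil2\sqrt N\rceil+1)/\sqrt N$, and so $\kappa\ge L/8$.

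### 3.3 Non-Random Functionals

**Theorem 2 (Geometric Alignment Almost Everywhere).** Let $\Pi$ be any Borel probability measure on $\mathcal P$. There is a non-random continuous location functional $T$, with $|T-T_0|\le\varepsilon$, such that the following hold at $\Pi$-almost every $P$ and at all its translates.

1. $T(P_N)-T(P)=P_N\psi_P+o_p(N^{-1/2})$.
2. For $Q\in\mathcal P$, let $p,q$ be densities of $P,Q$ with respect to a common measure, and let $h^2=\int(\sqrt q-\sqrt p)^2$. As $h\to0$,
$$T(Q)-T(P)=2\int\psi_P\sqrt p\,(\sqrt q-\sqrt p)+o(h).$$

Part 2 is Fréchet differentiability in the Fisher–Rao geometry. At such an $f\in M$, a differentiable path keeps $T$ fixed to first order exactly when its score lies in $S^\perp$. The efficient score is therefore $-s_f$, and the efficient information is $\mathbf G_f$, with no restriction on the shape.

Parts 1 and 2 also make $T(P_N)$ a regular estimator there (van der Vaart, 1998, Lemma 25.23). The gain is thus not superefficiency of Hodges' type.

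**Theorem 3 (Near-Attainment Everywhere).** There are a non-random Borel location functional $T$, with $|T-T_0|\le\varepsilon$, and non-randomized equivariant estimators $T_N$ such that, for every $f\in M$,
$$\sqrt N\{T_N-T(f)\}\xrightarrow{d}\mathcal N(0,V_f),\qquad V_f\preceq(1+\varepsilon)\mathbf G_f^{-1}.$$

## 4 Curvature and the Limits of Adaptation

### 4.1 The Curvature Obstruction

We now show that neither the null set in Theorem 2 nor the factor $1+\varepsilon$ in Theorem 3 can be removed.

**Definition 5 (Covariate Curvature).** Let $f_\eta\in M$ be indexed by an open subset of $\mathbb R^2$. Assume that $\eta\mapsto\sqrt{f_\eta}$ is differentiable in $L^2$, with scores $\dot l_i=2\partial_i\sqrt{f_\eta}/\sqrt{f_\eta}$. Write $\psi_\eta=\psi_{f_\eta}$, and put
$$\alpha_i(\eta)=E_\eta[\psi_\eta\dot l_i]\in\mathbb R^n.$$
Assume that $\alpha_1,\alpha_2$ are $C^1$. The *covariate curvature* of the family is
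$$\Omega=\partial_1\alpha_2-\partial_2\alpha_1.$$

The vector $\alpha_i$ is the translation represented by the $S$-component of $\dot l_i$. Thus $\Omega$ measures the net translation accumulated around a small loop of pdfs.

**Theorem 4 (Curvature Obstruction).** Let $T_N$ be equivariant estimators, possibly randomized, and let $c_N(\eta)$ be arbitrary non-random vectors. If
$$\sqrt N\{T_N-c_N(\eta)\}\xrightarrow{d}\mathcal N(0,\mathbf G_{f_\eta}^{-1})$$
under every $f_\eta$, then $\Omega\equiv0$.

No regularity or uniformity in $\eta$ is required of the estimators.

**Example 2 (The Gamma Family).** Let $\eta=(\lambda,p)$ and $f_\eta(x)\propto x^{p-1}e^{-x/\lambda}$ on $x>0$, with $p>2$. Then $\mathbf G_{f_\eta}^{-1}=\lambda^2(p-2)$. Integration by parts gives $\alpha_i=\mathbf G_{f_\eta}^{-1}E_\eta[\partial_x\dot l_i]$, so
$$\alpha_1=p-2,\qquad \alpha_2=\frac{\lambda(p-2)}{p-1},\qquad \Omega=-\frac1{p-1}\ne0.$$
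Hence no equivariant estimator attains the bound, about non-random targets, at all gamma pdfs. For $n>1$, append independent standard normal coordinates.

The obstruction is present near every smooth positive pdf.

**Lemma 4 (Curved Families Through a Given Pdf).** Let $f\in M$ be smooth and positive. There are orthonormal $\xi_1,\xi_2\in C_c^\infty\cap S^\perp$ such that the family $f_\eta=f(1+\eta\cdot\xi)$ has $\Omega(0)\ne0$.

Theorems 1 and 4 have a consequence in which the quantity estimated does not involve the seed at all.

**Corollary 1 (Efficient Comparison of Separate Summaries).** Let $P_N,Q_N$ come from independent samples from $f\in M$ and $f(\cdot-a)$. Then
$$\sqrt N\{T_\omega(Q_N)-T_\omega(P_N)-a\}\xrightarrow{d}\mathcal N(0,2\mathbf G_f^{-1}).$$
No sequence of non-randomized equivariant statistics, used in place of $T_\omega$, has this property for all $f\in M$.

Thus two laboratories that share a seed can each publish one location estimate, and the difference is as precise as if the shape were known.

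### 4.2 The Cube-Root Law

Curvature still has a cost when a seed is available. In view of (2), we measure it by the distance from the efficient linear expansion.

**Theorem 5 (The Cost of Curvature).** Take the family of Lemma 4 with $f$ standard normal. Let $\mathcal U$ be a sufficiently small square centred at $0$, and put
$$R_N=\inf\ \sup_{\eta\in\mathcal U}E_\eta\min\big\{1,\ N|T_N-c_N(\eta)-P_N\psi_\eta|^2\big\}.$$
The infimum is over equivariant estimators $T_N$ and targets $c_N(\eta)$, both of which may depend on a common seed. Then $R_N\asymp N^{-1/3}$. If no seed is allowed, then $\liminf R_N>0$.

The lower bound applies in particular to the functional of Theorem 1. The upper bound uses a target that changes with $N$.

## 5 Conclusions and future research

We have established the following about the covariate bound in the full non-parametric model.

1. The contribution of $S^\perp$ to the asymptotic variance can be removed by an arbitrarily small random change of the parameter. The contribution $\mathbf G_f^{-1}$ of $S$ cannot.
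2. For any prior, a suitable location parameter satisfies the Geometric Alignment Postulate almost everywhere.
3. Curvature prevents exact attainment everywhere for non-random targets.

### 5.1 Future Direction 1: Other Transformation Groups

Our functionals are not scale equivariant. It is natural to seek the corresponding theory for the location-scale and affine groups, with $S$ replaced by the tangent space of the orbit.

### 5.2 Future Direction 2: Finite Samples

Theorems 1–3 concern convergence in law, and the construction is not designed for moderate $N$. The best non-parametric rate for the remainder in (5) remains open. So does the analogue of Theorem 5 for a target that does not change with $N$.

## 6 Appendix: Proofs of Lemmas and Theorems

**Proof of Lemma 1:** Translate so that $m(P)=0$. The bounds on $\varphi_P$ and $\zeta_P$ are immediate. Comparison with $B=0$ in (3) gives $|B_d|^2\le d\|\varphi_P\|^2$.

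1. **Expansion of $m$.** We have $|Q\nabla\rho|\le r$, and Taylor's formula gives
$$Q\nabla\rho(\cdot-a)=Q\nabla\rho-H_Pa+O(r|a|+|a|^2).$$
For small $r>0$, the inner product of this vector with $a$ is negative on the sphere $|a|=2|H_P^{-1}|r$. By convexity, $m(Q)$ lies inside that sphere. If $r=0$, then $m(Q)=0$. Substituting $a=m(Q)$ gives $m(Q)=Q\varphi_P+O(r^2)$.

2. **Expansion of $z$.** Similarly,
$$z(Q)=Qu-(PDu)m(Q)+O(r^2)=z(P)+Q\zeta_P+O(r^2).$$

3. **The coefficients.** Since $\Phi$ is Lipschitz, $|\bar Q\Phi-\bar P\Phi|\le Cr$. The covariance operator of $(\varphi_Q,\zeta_Q)$ is a polynomial expression in $H_Q^{-1}$ and the blocks of $\bar Q\Phi$. It therefore differs from its value at $P$ by at most $Cr$. With $\zeta$ truncated to $d$ coordinates,
$$B_d(P)=P(\varphi\zeta^T)\{P(\zeta\zeta^T)+I/d\}^{-1}.$$
The inverse has operator norm at most $d$, so the resolvent identity gives the bound $Cd^2r$.

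4. **Continuity.** The quantity $r_P(Q)^2$ is the integral of a bounded continuous function against $(Q-P)^{\otimes2}$. Hence it tends to zero as $Q\to P$ weakly. ∎

**Proof of Lemma 2:** Again take $m(P)=0$.

1. By (1), $P(\varphi_Ps_v)=-v$ for every regular $v$. So the projection of $\varphi_P$ on $S_P$ is $\psi_P$.

2. For $g\in L_0^2(P)$, put $v=-P(g\varphi_P)$. Then
$$P(g\zeta_{P,j})=P(gu_j)+P(v\cdot\nabla u_j).$$
By the choice of the $u_j$, this vanishes for all $j$ exactly when $v$ is regular and $g=s_v$. By Step 1, this is equivalent to $g\in S_P$. The density claim follows.

3. By Pythagoras, (3) equals
$$\operatorname{Tr}\Sigma_P+\|\varphi_P-\psi_P-B\zeta_P\|^2+|B|^2/d.$$
The components of $\varphi_P-\psi_P$ lie in $S_P^\perp$. By Step 2, the minimum of the sum of the last two terms decreases to zero with $d$. ∎

**Proof of Lemma 3:** Here $\lesssim$ also allows dependence on $\varepsilon$ and $\tau$. For $1\le k\le K$ we have $2^{-d_k}\gtrsim h^{1/2}$, and so $d_k\lesssim\log(1/h)$.

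1. **The rounded coefficients do not move.** By Lemma 1,
$$|B_{d_k}(Q)-B_{d_k}(P)|\le Cd_k^2h^{3/4},\qquad\text{whereas}\qquad 2^{-d_k}\gamma_k'\gtrsim h^{5/8}d_k^{-7}.$$
For small $h$, (4) gives $A_k(Q)=A_k(P)$ for all $k\le K$.

2. **The coarse terms are linear.** Since $|A_k|\le C\sqrt{d_k}$, Step 1 and Lemma 1 give
$$|D_k(Q)-D_k(P)-Q\Delta_k|\le C\sqrt{d_k}\,h^{3/2}.$$
For small $h$ this is less than $\ell_k\gamma_k/2$, because $\ell_k\gamma_k\ge\tau h^{9/8}d_k^{-7}$. By hypotheses 2 and 3, (4) applies to $D_k$ for every $0\le k\le K$.

3. **Telescoping.** The terms with $k>K$ change by at most $2\sqrt n\sum_{k>K}\ell_k\le C\tau h$ in total. Also $\sum_{k\le K}D_k=T_0-m+A_Kz$. Hence
$$T^*(Q)-T^*(P)=m(Q)-m(P)-A_K(P)\{z(Q)-z(P)\}+O(\tau h).$$
By Lemma 1, the main term differs from $Qg_K$ by at most $C(1+\sqrt{d_K})h^{3/2}$. This is at most $\tau h$ for small $h$. ∎

**Proof of Theorem 1:**

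1. **Elementary properties.** Each $D_k$ is translation invariant and continuous in $(P,\omega)$. The series defining $T^*$ converges uniformly, with norm at most $\sqrt n\sum\ell_k\le\varepsilon$. Each term has mean zero, because $U_k$ is independent of $D_k(P)$. The first sentence of the theorem follows.

   Since $\psi_{P^-}(x)=-\psi_P(-x)$, it suffices to prove (5) for $T^*$ and apply it at $P$ and $P^-$.

2. **Margins.** The Cantor set is covered by $2^j$ intervals of length $3^{-j}$, and $\log2/\log3<2/3$. So for uniform $U$ and any real $y$,
$$\Pr\{\operatorname{dist}(y+U,W)\le t\}\le6t^{1/3}.$$
A union bound over entries gives $\Pr(\gamma_k\le t)\le6nt^{1/3}$ and $\Pr(\gamma_k'\le t)\le6nd_kt^{1/3}$. As $\sum_{k\ge1} d_k^{-4/3}\le\sum_{j\ge1}j^{-4/3}<\infty$,
$$\Pr(\Gamma<t)\le Ct^{1/3},\qquad E\gamma_k^{-1/4}\le C. \tag{6}$$

3. **Increments.** By Lemma 2, $\|g_k-\psi_P\|\le b_k$ for every seed, where
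$$b_0=C,\qquad b_k=\delta_{d_k}(P)+C\sqrt{d_k}\,2^{-d_k}\to0.$$
Put
$$\Lambda_K=\sum_{k=1}^K4^{k-K}\|\Delta_k\|/\gamma_k.$$
By (6) and the subadditivity of $x^{1/4}$,
$$E\Lambda_K^{1/4}\le C\sum_{k=1}^K4^{(k-K)/4}(b_{k-1}+b_k)^{1/4}\longrightarrow0. \tag{7}$$
With $K$ as in Lemma 3, we have $\ell_k\ge4^{K-k}\tau h$ for $k\le K$. Therefore
$$\sum_{k=1}^K\frac{h\|\Delta_k\|}{\ell_k\gamma_k}\le\frac{\Lambda_K}{\tau}. \tag{8}$$

4. **Sampling.** Fix $\tau$, and take $h=N^{-1/2}$ and $Q=P_N$. Then $K\to\infty$. We check that the hypotheses of Lemma 3 hold with probability tending to one.

   - Hypothesis 1 follows from (6) and $E\,r_P(P_N)\le Ch$.
   - Hypothesis 2 follows from (6) and the continuity of $D_0$.
   - Given the seed, $E|P_N\Delta_k|\le h\|\Delta_k\|$. By Markov's inequality and (8), hypothesis 3 fails with probability at most $E\min(1,2\Lambda_K/\tau)$. This tends to zero by (7).

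   Finally, $E|P_N(g_K-\psi_P)|\le hb_K=o(h)$. Since $\tau$ is arbitrary, (5) follows.

5. **Uniformity.** On $\mathcal K$, the quantity $|H_P^{-1}|$ is bounded. The minimum of (3) is continuous by Lemma 1, so $\delta_d$ is continuous on $\mathcal K$. By Dini's theorem, $\delta_d\to0$ uniformly there.

   It remains to see that $D_0(P_N)-D_0(P)\to0$ in probability uniformly on $\mathcal K$. If $P^{(N)}\to P$ in $\mathcal K$, then the empirical law of $N$ draws from $P^{(N)}$ tends to $P$ in probability, by Chebyshev's inequality. Compactness and the continuity of $D_0$ give the claim. ∎

**Proof of Theorem 2:**

1. **Choice of the functional.** Each $\delta_d$ is Borel, because $\operatorname{Tr}\Sigma_P$ is the limit of the continuous minima of (3). By dominated convergence, choose the $d_k$ so that, for $k\ge1$,
$$\int\min\{1,\delta_{d_k}(P)+\delta_{d_k}(P^-)\}^{1/4}\,d\Pi(P)\le2^{-k}.$$
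For $\Pi$-almost every $P$ we then have $\sum b_k^{1/4}<\infty$, and so $\sum_KE\Lambda_K^{1/4}<\infty$ by (7). With (6), this gives
$$\Gamma>0\quad\text{and}\quad\Lambda_K\to0 \tag{9}$$
for almost every seed, at both $P$ and $P^-$.

   Condition (9) is jointly measurable in $(P,\omega)$ and translation invariant. By Fubini's theorem, some fixed seed satisfies it at $P$ and $P^-$ for $\Pi$-almost every $P$. Let $T=T_\omega$ for this seed.

2. **Part 1.** Step 4 of the preceding proof applies, with (9) in place of (6) and (7).

3. **Part 2.** For bounded $g$,
$$\Big|(Q-P)g-2\int g\sqrt p\,(\sqrt q-\sqrt p)\Big|\le h^2\sup|g|. \tag{10}$$
Hence $r_P(Q)\le Ch$ and $|Q\Delta_k|\le2h\|\Delta_k\|+C\sqrt{d_k}\,h^2$.

   Fix $\tau$. By (8), (9) and $\ell_k\gamma_k\ge\tau h\Gamma d_k^{-7}$, hypothesis 3 of Lemma 3 holds for small $h$. So do hypotheses 1 and 2, since $\Gamma>0$ and $D_0$ is continuous. Applying (10) to $g_K$, we obtain the stated expansion for $T^*$ with error at most
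$$C\tau h+2hb_K+C(1+\sqrt{d_K})h^2.$$
Divide by $h$, let $h\to0$ and then $\tau\to0$. Combining the expansions at $P$ and $P^-$ gives the result for $T$. ∎

**Proof of Theorem 3:**

1. **A countable closed cover.** Let $B$ range over rational matrices with $n$ rows and finitely many columns. Let $V_B(P)$ be the covariance of $\varphi_P-B\zeta_P$. By Lemmas 1 and 2, $V_B$ is continuous and $V_B(P)\succeq\Sigma_P$. Also, $\Sigma_P$ is a limit of such matrices.

   For $v\in\mathbb Q^n$, put $F_{B,v}=m-Bz+v$ and
$$\mathcal C_{B,v}=\{P:\ V_B(P)\preceq(1+\varepsilon)V_{B'}(P)\text{ for all }B',\ \ |F_{B,v}(P)-T_0(P)|\le\varepsilon\}.$$
These sets are closed and translation invariant. The first condition is equivalent to $V_B(P)\preceq(1+\varepsilon)\Sigma_P$. Since $\Sigma_f\succ0$ for $f\in M$, the sets cover $M$.

2. **Definitions.** Enumerate the pairs as $(F_j,\mathcal C_j)$. Let $j(P)$ be the first index with $P\in\mathcal C_j$, and put $\tilde T(P)=F_{j(P)}(P)$. If there is no such index, put $\tilde T(P)=T_0(P)$.

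   Let $\hat\jmath$ be the first index with $\operatorname{dist}(z(P_N),z(\mathcal C_j))\le N^{-1/4}$, or 1 if there is none. The estimator $F_{\hat\jmath}(P_N)$ is equivariant.

3. **The index is identified.** Let $P\in M$. Since $|z(P_N)-z(P)|=O_p(N^{-1/2})$, we have $\Pr\{\hat\jmath\le j(P)\}\to1$.

   Suppose $z(Q_l)\to z(P)$ with $Q_l\in\mathcal C_i$. By the choice of the $u_j$, $\bar Q_l\to\bar P$ weakly, so $P\in\mathcal C_i$. Thus $z(P)$ has positive distance from each of the finitely many sets $z(\mathcal C_i)$ with $i<j(P)$. It follows that $\Pr\{\hat\jmath=j(P)\}\to1$.

4. **Conclusion.** By Lemma 1, $F_{\hat\jmath}(P_N)$ is asymptotically linear about $\tilde T(P)$, with covariance at most $(1+\varepsilon)\Sigma_P$. Symmetrize the functional and the estimator as in Definition 4. This averages two influence functions, each with covariance at most $(1+\varepsilon)\Sigma_P$, and so preserves the bound. ∎

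**Proof of Theorem 4:**

1. **Local alternatives.** Expansion (2) holds at every $\eta$. Let $e_1,e_2$ be the coordinate vectors. Local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Theorem 7.2 and Example 6.7) show that, under $\eta+e_i/\sqrt N$,
$$\sqrt N\{T_N-c_N(\eta)\}\xrightarrow{d}\mathcal N(\alpha_i(\eta),\mathbf G_{f_\eta}^{-1}).$$

2. **A continuous centring.** Let $\mu_N(\eta)$ be $N^{-1/2}$ times the value of $m$ at the law of $\sqrt NT_N$ under $f_\eta$. This law is continuous in $\eta$ in total variation, so $\mu_N$ is continuous. Since $m$ is a continuous location functional, Step 1 gives
$$q_{N,i}(\eta):=\sqrt N\{\mu_N(\eta+e_i/\sqrt N)-\mu_N(\eta)\}\longrightarrow\alpha_i(\eta)$$
at every $\eta$.

3. **Baire category.** Take a closed disc in the parameter set, and discard finitely many $N$ so that the $q_{N,i}$ are defined on it. The closed sets $\{\sup_{N,i}|q_{N,i}|\le j\}$, $j\ge1$, cover the disc. One of them contains an open disc $O$.

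4. **Passing to the limit.** Difference quotients commute. Hence, for $\chi\in C_c^\infty(O)$ and large $N$,
$$\int q_{N,1}\,\partial_2^N\chi=\int q_{N,2}\,\partial_1^N\chi,$$
where $\partial_i^N\chi=\sqrt N\{\chi-\chi(\cdot-e_i/\sqrt N)\}$. Dominated convergence gives $\int\alpha_1\partial_2\chi=\int\alpha_2\partial_1\chi$, so $\Omega=0$ on $O$. Every disc contains such an $O$, and $\Omega$ is continuous. Therefore $\Omega\equiv0$. ∎

**Proof of Lemma 4:**

1. For $\xi_i\in C_c^\infty\cap S^\perp$ we have $\int\xi_i\nabla f=0$. Thus, for small $\eta$,
$$\alpha_i(\eta)=-\mathbf G_{f_\eta}^{-1}\int f\xi_i\nabla\log(1+\eta\cdot\xi),$$
which is smooth in $\eta$. With $\beta_i=\xi_i\sqrt f$, differentiation gives
$$\Omega(0)=-\mathbf G_f^{-1}\int f(\xi_2\nabla\xi_1-\xi_1\nabla\xi_2)=-2\mathbf G_f^{-1}\int\beta_2\nabla\beta_1.$$

2. Let $Y$ be the span of $\sqrt f$ and its first derivatives. The admissible $\beta_i$ form the infinite-dimensional space $Z=C_c^\infty\cap Y^\perp$, with orthogonality in $L^2(dx)$.

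   Suppose that $\int\beta_2\,\partial_{x_1}\beta_1=0$ for all $\beta_1,\beta_2\in Z$. A linear functional that vanishes on the common kernel of finitely many others is a combination of them. Hence $\partial_{x_1}Z\subset Y$. This is impossible, because $\partial_{x_1}$ is injective on $Z$ and $Y$ is finite-dimensional.

   Choose a pair with $\Omega(0)\ne0$. Orthonormalizing it multiplies $\Omega(0)$ by a non-zero determinant. ∎

**Proof of Corollary 1:** The first claim follows from (5) and equivariance.

For the second, suppose $T_N$ has the stated property. Let $Z_N,Z_N'$ be independent copies of $\sqrt NT_N$ under $f$. Then $Z_N-Z_N'\xrightarrow{d}\mathcal N(0,2\mathbf G_f^{-1})$. By the symmetrization inequality, $Z_N$ is tight after subtracting its coordinatewise median.

Cramér's theorem states that independent summands of a normal vector are normal. So every subsequential limit is normal with covariance $\mathbf G_f^{-1}$. Centring $Z_N$ instead by the value of $m$ at its law gives convergence to $\mathcal N(0,\mathbf G_f^{-1})$. This holds for all $f\in M$, contradicting Theorem 4 and Example 2. ∎

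**Proof of Theorem 5:** Constants now depend only on the family. Choose $\mathcal U$ so that $1+\eta\cdot\xi\ge1/2$ on $2\mathcal U$, and one component of $\Omega$ stays away from zero there. Write $P_\eta$ for the law with pdf $f_\eta$. We have
$$\psi_\eta=\mathbf G_{f_\eta}^{-1}\{x-\nabla\log(1+\eta\cdot\xi)\},\qquad P_\eta D\psi_\eta=I.$$
The first two $x$-derivatives of $\psi_\eta$ are bounded. Both $\psi_\eta/(1+|x|)$ and $D\psi_\eta$ are Lipschitz in $\eta$, uniformly in $x$.

1. **Upper bound.** By the choice of $\xi$, the law $P_\eta$ has mean zero and $P_\eta\xi=\eta$. Let $\bar X$ be the sample mean. The invariant statistic $\hat\eta=P_N\xi(\cdot-\bar X)$ satisfies $E|\hat\eta-\eta|\le CN^{-1/2}$.

   Let $[\cdot]$ denote rounding to a uniformly shifted grid of mesh $\ell=N^{-1/6}$. Then $\Pr([\hat\eta]\ne[\eta])\le CN^{-1/2}/\ell$. Put
$$T_N=\bar X+P_N\psi_{[\hat\eta]}(\cdot-\bar X),\qquad c_N(\eta)=P_\eta\psi_{[\eta]},$$
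with $T_N=\bar X$ if $[\hat\eta]\notin2\mathcal U$. When $[\hat\eta]=[\eta]$ and $N$ is large, the error $T_N-c_N(\eta)-P_N\psi_\eta$ equals
$$(P_N-P_\eta)(\psi_{[\eta]}-\psi_\eta)+(I-P_ND\psi_{[\eta]})\bar X+O(|\bar X|^2).$$
This expression has mean square $O(\ell^2/N+1/N^2)$. Hence
$$R_N\le C(\ell^2+N^{-1/2}/\ell)\le 2CN^{-1/3}.$$

2. **Neighbouring parameters.** Take any procedure and fix the seed. Let $R(\eta)$ be the conditional expected loss. Put $\eta'=\eta+he_i$ with $h=c_0N^{-1/2}$. Choose $c_0$ so small that the two sample laws are within $1/4$ in total variation.

   Under $\eta'$, the statistic $P_N(\psi_\eta-\psi_{\eta'})$ has mean $P_{\eta'}\psi_\eta=h\alpha_i(\eta)$ and standard deviation $O(h^2)$. It is therefore within $Ch^2$ of this mean with probability at least $7/8$.

   If $R(\eta)<1/8$, Markov's inequality gives
$$N|T_N-c_N(\eta)-P_N\psi_\eta|^2\le8R(\eta)$$
with probability at least $7/8$ under $\eta$. The same holds at $\eta'$. When both risks are below $1/8$, these three events have a common sample point, since $3/8+1/4<1$. Subtracting at that point gives
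$$|c_N(\eta')-c_N(\eta)-h\alpha_i(\eta)|\le Ch\{\sqrt{R(\eta)}+\sqrt{R(\eta')}+h\}. \tag{11}$$

3. **Summing around a loop.** Take a square of side $Jh$ in $\mathcal U$, with sides parallel to the axes, where $J$ is a large integer. Let $\bar R$ be the average of $R$ over its $4J$ boundary grid points.

   If $R\ge1/8$ at one of these points, then $\bar R\ge1/(32J)$. Otherwise, sum the increments in (11) around the square. The values of $c_N$ cancel. Green's theorem and the Cauchy–Schwarz inequality give
$$cJ^2h^2\le CJh\sqrt{\bar R}+CJh^2,$$
so that $\bar R\ge c'J^2/N$.

   With $J=\lceil N^{1/3}\rceil$, both cases give $\bar R\ge c''N^{-1/3}$ for every seed. Averaging over the seed proves the lower bound.

   If there is no seed, take $J$ of order $\sqrt N$. Then either $\sup R\ge1/8$ or $\bar R\ge c'J^2/N$, so $R_N$ stays away from zero. ∎
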